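# A Trace Threshold for Reward Consensus in Multi-Agent Reinforcement Learning for Random Access with Imperfect Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized multi-agent reinforcement learning (MARL) for random access (RA) replaces the network reward by the output of $G$ gossip rounds, that is, by local rewards mixed through a matrix $W=C^G$. We ask what can be learned when $G$ stays fixed and the number of devices $K$ grows. We consider a collision channel on which a sensing error cancels each attempt independently with probability $\epsilon\in(0,1/e]$. With discount factor $\gamma$, the answer is governed by $\tau=\epsilon(1-\gamma)\operatorname{tr}W$.

For per-packet rewards and $\tau\ge1$, every Nash equilibrium has throughput at most $\tau(1-\epsilon)\epsilon^{\tau-1}$, whatever the devices observe or remember. The bound holds more generally when the actors have no first-order gain from transmitting more, and the critics have zero mean temporal-difference error and stay in the range of feasible values. For age rewards, a constant diagonal and $\tau\ge2$, the mean age grows exponentially in $\tau$. For fixed $\epsilon$ and $\gamma$, the number of rounds needed for an efficient equilibrium to exist on the equal-weight ring is $\Theta(K^2)$. For memoryless actors with age rewards and exact critics, a single round with self-weight $1/K$ makes the mean learning dynamics converge to the best memoryless policy.

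## 1 Introduction

**1) Background and Motivations:** An RA network has no controller to tell a device what its transmissions cost the others. Oh et al. [1, 2] supply this information through reward consensus. Each device averages its scalar reward with its neighbors for $G$ rounds, using a weight matrix $C$, and trains its own actor and critic on the result. In [1], the critic is also equipped with a pretrained foundation model.

The guarantee in [1] accounts for incomplete averaging through an error term $\mathcal O(K^{3/2}(1-\nu^{K-1})^G)$, where $\nu$ is a lower bound on the link weights. This term is small only when $G$ is exponential in $K$. Yet the experiments use $G=3$, and they succeed. It is therefore natural to ask whether a few rounds remain enough in a large network and, if not, which property of the gossip matrix decides the matter.

**2) Finite-Round Consensus as a Game:** With finite $G$, the devices no longer share an objective. Device $k$ gives its own reward the weight $W_{kk}$, which can be far larger than $1/K$, while its collisions harm the whole network.

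This need not cause any loss. The actors in [1] see every device's age of information (AoI) and a window of history, so they can learn to take turns. With perfect sensing, taking turns is an equilibrium even among selfish devices [8]. A convincing negative answer must therefore cover every history-dependent policy, including policies that punish a device for transmitting out of turn.

**3) Our Approach and Contributions:** We allow sensing errors and study the idle slots they create. Every device is tempted by the same idle slot, so the temptations add up to $\operatorname{tr}W$. The future rewards that could deter the devices add up to only one channel's worth. Comparing the two gives the following results.

- **Collapse above a threshold.** We prove the throughput bound of the abstract (Theorem 1) and an exponential lower bound on mean age (Theorem 2). Both hold at every *rest point* (Definition 1) whose critics stay in the feasible range. This covers Nash equilibria and, with exact critics, long runs of tabular projected policy gradient, whether or not they converge.

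- **Efficient equilibria below it.** Suppose that $W$ has constant diagonal and that the devices see past actions and a common random signal. Then full throughput is an equilibrium outcome for $\tau\le\gamma-o(1)$ and is impossible for $\tau>1$. For age rewards and positive semidefinite $W$, the threshold for near-optimal age lies between $\gamma(1-\epsilon)-o(1)$ and an absolute constant (Theorem 3).

- **The number of rounds.** For fixed $\epsilon$ and $\gamma$, an efficient rest point first exists after $\Theta(K^2)$ rounds on the equal-weight ring. On expanders with self-weights bounded below, the number is $\Theta(\log K)$ (Corollary 1). These upper bounds use only the ages.

- **A one-round rule for memoryless actors.** With age rewards, exact critics and a constant self-weight $\omega\in(0,1-\epsilon)$, the mean dynamics converge to transmission probability $\omega$, even when $\epsilon=0$ (Theorem 4). One round with $\omega=1/K$ is thus optimal within this class.

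## 2 Related Work

**1) Consensus-Based MARL:** Analyses of networked actor-critic methods [3] either let the consensus error vanish or bound its effect from above [1, 2, 4, 5]. The sharpest condition we know for reward exchange is that of Chen et al. [4]. Their error decays geometrically in the second singular value of $C$, and their condition asks for order $K^2\log K$ rounds on a ring. These are sufficient conditions for convergence, and they do not describe what happens when they fail. We know of no earlier lower bound on the number of reward-consensus rounds needed for efficient RA.

**2) RA Games:** ALOHA games in which each user maximizes a weighted sum of utilities were studied by Kesidis et al. [6] and in the social group utility framework of Chen et al. [7]. These works concern fixed access probabilities and are the closest antecedents of Theorem 4.

Tyagi et al. [8] study the repeated AoI game among selfish sources with perfect sensing. They show that max-age-first scheduling is subgame perfect for every network size and discount factor, provided collisions last at least as long as successes. Theorem 3(c) extends their argument to mixed rewards and sensing errors. Theorem 2 shows that, for any fixed $\epsilon\in(0,1/e]$, no efficient equilibrium survives among sufficiently many selfish devices. The optimality of max-age-first in symmetric networks is due to Kadota et al. [9].

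**3) Repeated Games:** We use the trigger strategies of Friedman [10]. Summing incentive constraints over players is the classical argument against Bertrand collusion among many firms [11], and Lemma 1 adapts it to actor-critic updates. Anti-folk theorems such as [12] rely on deviations being hard to detect. Our bounds hold under perfect monitoring as well.

## 3 System Model and Problem Formulation

### 3.1 Network and Access Model

There are $K\ge3$ saturated devices. Time is counted in decision epochs $t=0,1,\dots$. Let $\mathcal F_t$ contain everything that precedes the actions of epoch $t$, including any private or common random signals.

Device $k$ has an arbitrary $\mathcal F_t$-measurable observation $o_{k,t}$. It attempts a transmission ($a_{k,t}=1$) with probability $\pi_{k,t}=\pi_k(o_{k,t})$, independently of the other devices given $\mathcal F_t$.

Each attempt is cancelled independently with probability $\epsilon$. This models a false alarm in clear channel assessment. It is an addition to the model of [1], which has $\epsilon=0$.

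Let $I_t$ indicate that no device is on the air. Let $S_{k,t}$ indicate that device $k$ alone is on the air, and put $S_t=\sum_kS_{k,t}$. Ages start from $\ell_{k,0}=k$ and evolve as
$$\ell_{k,t+1}=\ell_{k,t}+1-\ell_{k,t}S_{k,t}. \tag{1}$$
They are always distinct. We write $L_t=\sum_k\ell_{k,t}$. For any process $Z$, we write $\langle Z\rangle_T=\frac1T\sum_{t<T}\mathbb E Z_t$.

### 3.2 Tasks and Reward Consensus

We consider two local rewards.

**1) Rate task:** $r_{k,t}=S_{k,t}$. This per-packet reward stands in for the running-average rate utilities of [1], which we do not analyze.

**2) AoI task:** $r_{k,t}=-\ell_{k,t}$. Up to an affine rescaling, this is the fair-AoI reward of [1], with age counted in epochs.

Device $k$ trains on $\tilde r_{k,t}=\sum_jW_{kj}r_{j,t}$, where $W=C^G$ after $G$ rounds. Its payoff is $\mathbb E\sum_t\gamma^t\tilde r_{k,t}$, with $\gamma\in(0,1)$. A Nash equilibrium is a profile in which no device can raise its payoff by using another function of its observations and of $t$.

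Put $H=1/(1-\gamma)$ and
$$\tau=\epsilon(1-\gamma)\operatorname{tr}W,\qquad \tau_-=\epsilon(1-\gamma)K\min_kW_{kk},\qquad \tau_+=\epsilon(1-\gamma)K\max_kW_{kk}.$$
The three coincide when the diagonal is constant, as on the equal-weight ring.

### 3.3 Actor-Critic Updates and Rest Points

A critic $\hat V_{k,t}$ is any function of the history. The *exact* critic is the expected discounted return given that history. Define the temporal-difference (TD) error
$$\delta_{k,t}=\tilde r_{k,t}+\gamma\hat V_{k,t+1}-\hat V_{k,t}.$$
Let $Q_{k,t}(a)$ be its expectation given $\mathcal F_t$ when $a_{k,t}$ is set to $a$. On a batch of $T$ epochs, the expected actor update is $\langle(Q_k(1)-Q_k(0))\nabla\pi_k\rangle_T$. We need only two scalar summaries of the updates, together with one combination of them:
$$\Gamma_T=\sum_k\big\langle(1-\pi_k)(Q_k(1)-Q_k(0))\big\rangle_T,\qquad D_T=\sum_k\langle\delta_k\rangle_T,$$
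$$\mathcal R_T=(1-\gamma)\Gamma_T-\gamma D_T.$$
Here $\Gamma_T$ is the total pull of the actors toward always transmitting, and $D_T$ is the total mean TD error.

**Definition 1 (Rest Point).** An actor-critic pair, which may depend on $T$, is a *rest point* if $\limsup_{T\to\infty}\mathcal R_T\le0$. Its throughput is $\limsup_T\langle S\rangle_T$, and its mean age is $\liminf_T\langle L\rangle_T/K$.

**Proposition 1.** *Each of the following is a rest point.*

1. *A Nash equilibrium with exact critics.*
2. *Actors that are first-order stationary in classes closed under $\pi_k\mapsto(1-s)\pi_k+s$ for $s\in[0,1]$, paired with critics of zero mean TD error.*
3. *The limit, if it exists, of tabular softmax actors that follow the expected update with nonsummable step sizes.*
4. *A uniformly random one of the first $N$ iterates of projected stochastic gradient ascent on the probability tables, for $N$ large enough depending on $T$. The step sizes are $\alpha_n=n^{-1/2}$, and the update estimates are unbiased with bounded second moments.*

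*In items 3 and 4, the observation sets are finite and the critics are exact.*

*Proof.* Exact critics give $D_T=0$. For any pair, $\mathbb E[\delta_k\mid\mathcal F_t]=\pi_kQ_k(1)+(1-\pi_k)Q_k(0)$, so
$$\Gamma_T+D_T=\sum_k\langle Q_k(1)\rangle_T. \tag{2}$$

In item 1, forcing an attempt at epoch $t$ changes device $k$'s payoff by $\gamma^t\mathbb EQ_{k,t}(1)$, which must be nonpositive. Hence $\Gamma_T\le0$. In item 2, the direction $1-\pi_k$ is feasible, so again $\Gamma_T\le0$.

For tables, put $d_k(o)=\langle\mathbf 1\{o_k=o\}(Q_k(1)-Q_k(0))\rangle_T$. Then $\Gamma_T=d\cdot(\mathbf 1-\pi)$, and $d$ is continuous in $\pi$.

In item 3, a logit moves by $\alpha_n\pi_k(o)(1-\pi_k(o))d_k(o)$. If $d_k(o)>0$ in the limit, the logit eventually increases, so $\lim\pi_k(o)>0$. A limit below $1$ would make the increments nonsummable, which is a contradiction. Hence $(1-\pi_k(o))d_k(o)\le0$ for every entry.

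In item 4, we use the regret argument of [13]. Projection is nonexpansive, so
$$2\alpha_n\,\hat d^{\,n}\cdot(\mathbf 1-\pi^n)\le\|\mathbf 1-\pi^n\|^2-\|\mathbf 1-\pi^{n+1}\|^2+\alpha_n^2\|\hat d^{\,n}\|^2.$$
Dividing by $2\alpha_n$ and summing gives $\sum_{n\le N}\mathbb E\Gamma_T(\pi^n)\le\mathcal O(\sqrt N)$. Include the randomly chosen iterate in $\mathcal F_0$. Then $\Gamma_T\le1/T$ for large $N$. ∎

A TD fixed point with a free output bias has zero mean TD error. A stationary point of an arbitrary neural actor, however, need not be a rest point, because its parameters may be unable to move in the direction $1-\pi_k$.

## 4 Theoretical Analysis of Finite-Round Reward Consensus

### 4.1 Collapse Above the Threshold

We use three assumptions.

**Assumption 1 (Consensus Matrix).** $W$ is nonnegative and doubly stochastic.

**Assumption 2 (Imperfect Sensing).** $0<\epsilon\le1/e$.

**Assumption 3 (Critic Range).** On every history, $\underline V_{k,t}\le\hat V_{k,t}\le H$, where $\underline V_{k,t}$ is the return if no packet is ever delivered again. Thus $\underline V_{k,t}=0$ in the rate task, and $\underline V_{k,t}=-H\sum_jW_{kj}\ell_{j,t}-\gamma H^2$ in the AoI task.

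Exact critics satisfy Assumption 3. Put $M=(1-\epsilon)/\epsilon$, $\lambda=\ln(1/\epsilon)\ge1$, and
$$F(u)=u(1-\epsilon)\epsilon^{u-1}.$$
For an integer $m$, $F(m)$ is the success probability of an epoch with $m$ attempts. The function $F$ is strictly decreasing on $[1,\infty)$.

**Theorem 1.** *In the rate task, suppose that Assumptions 1–3 hold and $\tau\ge1$. Every actor-critic pair satisfies*
$$\langle S\rangle_T\le F(\tau)+(\lambda\tau-1)\big(\mathcal R_T+KH/T\big).$$
*In particular, every rest point has throughput at most $F(\tau)$.*

**Theorem 2.** *In the AoI task, suppose that Assumptions 1–3 hold and $\tau_-\ge2$. Every rest point has mean age at least*
$$\frac{K+1}{2F(\tau_-/2)}.$$

We first put the two tasks in a common form by potential shaping [14]. Let $X_{k,t}=\hat V_{k,t}-\underline V_{k,t}\ge0$ and $X_t=\sum_kX_{k,t}$. Let $v_{j,t}=1$ in the rate task and $v_{j,t}=\gamma H\ell_{j,t}$ in the AoI task. Substituting (1) gives
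$$\delta_{k,t}=\sum_jW_{kj}v_{j,t}S_{j,t}+\gamma X_{k,t+1}-X_{k,t}. \tag{3}$$

**Lemma 1 (Idle Epochs Must Be Rare).** *Under Assumptions 1 and 3,*
$$(1-\gamma)(1-\epsilon)\Big\langle I\sum_kW_{kk}v_k\Big\rangle_T\le\Big\langle\sum_jv_jS_j\Big\rangle_T+\mathcal R_T+\frac{\mathbb EX_T}{T}.$$

*Proof.* If device $k$ attempts, it succeeds when its attempt is not cancelled and no other device is on the air. This has conditional probability at least $(1-\epsilon)\mathbb E[I_t\mid\mathcal F_t]$. Dropping the other nonnegative terms of (3) gives
$$Q_{k,t}(1)\ge(1-\epsilon)W_{kk}v_{k,t}\,\mathbb E[I_t\mid\mathcal F_t]-X_{k,t}.$$
By (2),
$$(1-\epsilon)\Big\langle I\sum_kW_{kk}v_k\Big\rangle_T\le\Gamma_T+D_T+\langle X\rangle_T. \tag{4}$$
The columns of $W$ sum to one. Summing (3) over $k$ and averaging over $t$ therefore gives
$$(1-\gamma)\langle X\rangle_T=\Big\langle\sum_jv_jS_j\Big\rangle_T-D_T+\frac{\gamma(\mathbb EX_T-\mathbb EX_0)}{T}.$$
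Multiply (4) by $1-\gamma$, substitute this identity, and use $X_0,X_T\ge0$. ∎

**Lemma 2 (Rare Idling Forces Rare Success).** *For every nonnegative adapted process $Z$ with finite means and every $u\ge1$,*
$$\langle ZS\rangle_T\le F(u)\langle Z\rangle_T+(\lambda u-1)\big(Mu\langle ZI\rangle_T-\langle ZS\rangle_T\big).$$

*Proof.* Condition on $\mathcal F_t$ and on the number $m$ of attempts. The idle probability is $\epsilon^m$, and the success probability is $Mm\epsilon^m$. It suffices to show
$$m\epsilon^m\le u\epsilon^u+(\lambda u-1)(u-m)\epsilon^m.$$
After division by $\epsilon^m$ and rearrangement, this is $1+\lambda(m-u)\le e^{\lambda(m-u)}$. ∎

*Proof of Theorem 1.* Here $X_T\le KH$ and $(1-\gamma)(1-\epsilon)\operatorname{tr}W=M\tau$. Lemma 1 gives
$$M\tau\langle I\rangle_T-\langle S\rangle_T\le\mathcal R_T+KH/T.$$
Apply Lemma 2 with $Z=1$ and $u=\tau$, noting that $\lambda\tau\ge1$. ∎

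In the AoI task, the values $v_{j,t}$ are unbounded and can differ greatly across devices. We handle this by weighting each epoch by its total age.

*Proof of Theorem 2.* Assume that the mean age is finite. Pass to a subsequence of $T$ along which $\langle L\rangle_T$ converges to its lower limit.

*Step 1: boundary terms.* Suppose $\ell_{k,T}=n>K$. Since $n\le T+K$, we have $\ell_{k,T-i}=n-i$ for $1\le i\le n-K$. Hence $\sum_{t<T}\ell_{k,t}\ge(n-K)^2/2$. By Jensen's inequality, $\mathbb EL_T=\mathcal O(\sqrt T)$. Assumption 3 then gives $\mathbb EX_T=o(T)$.

*Step 2: idle epochs.* By (1), $\sum_j\ell_{j,t}S_{j,t}=K+L_t-L_{t+1}$, whose average is $K+o(1)$. Put $u=\tau_-/2$. Divide Lemma 1 by $\gamma H$ and bound each $W_{kk}$ by the minimum. This gives $(M\tau_-/K)\langle LI\rangle_T\le K+o(1)$, that is,
$$Mu\langle LI\rangle_T\le K^2/2+o(1). \tag{5}$$

*Step 3: successful epochs.* Let $\Phi_t=\sum_{j\le k}\min(\ell_{j,t},\ell_{k,t})$, which has $K(K+1)/2$ terms. In each epoch every term increases by one, except that a success of device $j$ resets the terms containing $j$ to one. Before the reset, those terms sum to at most $L_t$. Therefore
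$$\Phi_{t+1}\ge\Phi_t+K(K+1)/2-L_tS_t.$$
Since $0\le\Phi_t\le KL_t$, averaging gives
$$\langle LS\rangle_T\ge K(K+1)/2-o(1). \tag{6}$$

*Step 4: conclusion.* By (5) and (6), $Mu\langle LI\rangle_T-\langle LS\rangle_T<0$ for large $T$. Lemma 2 with $Z=L$ now gives
$$K(K+1)/2-o(1)\le F(u)\langle L\rangle_T.$$
Divide by $KF(u)$. ∎

For comparison, no epoch succeeds with probability above $1-\epsilon$. The optimal throughput is thus $1-\epsilon$, and (6) bounds the mean age of any policy below by $(K+1)/(2(1-\epsilon))$. Max-age-first scheduling attains both values.

Three consequences deserve mention. **First**, only the diagonal of $W$ enters. The standard requirement $C_{kk}\ge\nu$ gives $\tau_-\ge\epsilon(1-\gamma)\nu^GK$, so for fixed $G$ and $\nu$ the loss is exponential in $K$ on every graph. **Second**, a more accurate critic cannot remove the loss, because the theorems include the exact critic. **Third**, Theorem 1 also constrains pairs that are not at rest. On long batches, throughput above $F(\tau)$ requires an unexploited pull toward transmitting or a biased critic.

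### 4.2 Efficient Equilibria Below the Threshold

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. In (a) and (b), suppose also that the devices see all past actions and a fresh common random signal in each epoch.*

*(a) Let $\mathcal S$ be a random set of $m$ devices that contains each device with probability $m/K$ and always satisfies*
$$(1-\epsilon)\sum_{j\in\mathcal S\setminus\{k\}}W_{kj}\le\epsilon W_{kk}\qquad\text{for all }k\in\mathcal S. \tag{7}$$
*If $\tau_+\le\gamma(m-2K\epsilon^{K-m-1})$, the rate task has a Nash equilibrium with throughput exactly $F(m)$.*

*(b) If $W$ is symmetric positive semidefinite and $\tau_+\le\gamma(1-\epsilon-2K\epsilon^{K-2})$, the AoI task has a Nash equilibrium with mean age at most $K/(1-\epsilon)$.*

*(c) Suppose that the devices see the ages and that $(1-\epsilon)W_{kj}\ge\epsilon W_{kk}$ for all $j,k$. Then max-age-first, in which only the oldest device attempts, is a Nash equilibrium of both tasks. This part also holds for $\epsilon=0$.*

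Condition (7) is automatic for $m=1$. On a ring it can be met whenever $m(G+1)\le K$, by randomly rotating $m$ devices spaced $G+1$ apart. Taking $m$ just above $\tau/\gamma$, when this spacing is possible, shows that the exponent in Theorem 1 is sharp up to the factor $\gamma$ and rounding. The matrix condition in (b) holds whenever $C$ is symmetric and $G$ is even.

*Proof.* In (a) and (b), every device attempts forever after any deviation. Whatever the deviator then does, each device succeeds with probability at most $\eta=\epsilon^{K-2}$ per epoch. It suffices to show that a first deviation never pays.

**(a)** In each epoch, the common signal draws a fresh copy of $\mathcal S$, and exactly its members attempt. Each device earns $F(m)/K$ per epoch in expectation. A deviation therefore costs at least $\gamma H(F(m)/K-\eta)$ in future payoff.

An unscheduled device gains at most $(1-\epsilon)\epsilon^mW_{kk}$ immediately by attempting. The gain is at most the cost precisely when
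$$\epsilon(1-\gamma)KW_{kk}\le\gamma\Big(m-\frac{K\epsilon^{K-m-1}}{1-\epsilon}\Big).$$
This follows from the hypothesis, which also makes the cost nonnegative.

A scheduled device earns $\epsilon^{m-1}W_{kk}$ when it is on the air. When it is not, it earns $(1-\epsilon)\epsilon^{m-2}\sum_{j\in\mathcal S\setminus\{k\}}W_{kj}$. By (7), it gains nothing by waiting.

**(b)** We first show that every age vector $\ell$ admits a probability vector $q$ with
$$\sum_jW_{kj}\ell_jq_j\ge\ell_k/K\qquad\text{for all }k. \tag{8}$$
Put $B_{kj}=W_{kj}\ell_j/\ell_k$. For any probability vector $z$, symmetry and $\ell_j/\ell_k+\ell_k/\ell_j\ge2$ give $z^\top Bz\ge z^\top Wz$. Moreover $z^\top Wz\ge1/K$, because $W-\frac1K\mathbf 1\mathbf 1^\top$ is positive semidefinite. Hence $\min_z\max_qz^\top Bq\ge1/K$, and the minimax theorem gives (8).

Let $p=1-\epsilon-K\eta>0$ and $s_j=\eta+pq_j$. The common signal schedules device $j$ alone with probability $s_j/(1-\epsilon)$, so that $j$ succeeds with probability $s_j$.

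Summing (8) over $k$ gives $\sum_j\ell_js_j\ge(1-\epsilon)L/K$. Thus
$$\mathbb EL_{t+1}\le\Big(1-\frac{1-\epsilon}{K}\Big)\mathbb EL_t+K,$$
which yields the stated mean age.

For the incentives, (1) gives the pathwise identity
$$\sum_t\gamma^t\ell_{j,t}(S_{j,t}-\eta)=\frac{\ell_{j,0}}{\gamma}+H-\Big(\frac{1-\gamma}{\gamma}+\eta\Big)\sum_t\gamma^t\ell_{j,t}.$$
We may therefore replace the local reward by $\ell_{j,t}(S_{j,t}-\eta)$ without changing the equilibria. A deviator's continuation payoff is then at most zero.

On the equilibrium path, (8) shows that device $k$'s expected reward before the draw is
$$y_k=p\sum_jW_{kj}\ell_jq_j\ge p\,\ell_k\max\{1/K,\;W_{kk}q_k\}.$$
Put $b_k=(1-\epsilon)\epsilon W_{kk}/\gamma$. Then $b_k\gamma pq_k\ell_k\le\epsilon y_k$. The hypothesis on $\tau_+$ also gives
$$b_k(1-\gamma+\gamma\eta)\ell_k\le(1-\epsilon)\frac{\tau_+/\gamma+K\eta}{K}\,\ell_k\le(1-\epsilon)y_k.$$
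Adding the two inequalities yields
$$y_k\ge b_k\ell_k(1-\gamma+\gamma s_k)\ge b_k(\ell_k-\gamma\mathbb E\ell_k'),$$
where $\ell_k'$ is the next age. By telescoping, device $k$'s on-path value at $\ell$ is at least $b_k\ell_k$.

An unscheduled device that attempts gains at most $(1-\epsilon)\epsilon W_{kk}\ell_k=\gamma b_k\ell_k$. It forfeits at least $\gamma b_k(\ell_k+1)$. A scheduled device that waits gains neither now nor later.

**(c)** Label the devices in decreasing order of age, so that $\ell_i\ge K-i+1$. Consider a device of current age $\ell$, and suppose that max-age-first is followed from the next epoch on.

Let $h(i,\ell)$ be its expected discounted *local* reward if it ends the current epoch unserved and at rank $i$. Let $h(0,\ell)$ be the same quantity if it is served now. Define the gain from advancing one rank by $g(i,\ell)=h(i-1,\ell)-h(i,\ell)$.

Let $\sigma_n$ be a sum of $n$ independent geometric variables with success probability $1-\epsilon$. The two scenarios give the same rewards before epoch $\sigma_{i-1}$, so
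$$g(i,\ell)=\mathbb E\big[\gamma^{\sigma_{i-1}}g(1,\ell+\sigma_{i-1})\big]. \tag{9}$$

We claim that $g(1,\ell)$ is nondecreasing in $\ell$ and nonnegative for $\ell\ge K$. In the rate task it is a positive constant. In the AoI task, let $\beta=\mathbb E\gamma^{\sigma_1}$, and let $c$ be the expected discounted age starting from age $1$ and rank $K$. Then
$$g(1,\ell)=\gamma\Big(\mathbb E\sum_{t<\sigma_1}\gamma^t(\ell+1+t)-(1-\beta)c\Big)\ge\gamma(1-\beta)\big(H(\ell+1)-c\big).$$
By renewal, and because discounting shifts weight toward smaller $t$,
$$\frac cH=\frac{\sum_t\gamma^t\,\mathbb P(\sigma_K>t)(t+1)}{\sum_t\gamma^t\,\mathbb P(\sigma_K>t)}\le\frac{\mathbb E[\sigma_K(\sigma_K+1)]}{2\,\mathbb E\sigma_K}=\frac{K+1}{2(1-\epsilon)}\le K+1.$$
This proves the claim. By (9), each $g(i,\cdot)$ is nondecreasing. Since $\sigma_{i-1}\ge i-1$, we also have $g_i:=g(i,\ell_i)\ge0$.

Compared with an epoch without a success, a success of device $1$ is worth $\sum_iW_{ki}g_i\ge0$ to device $k$. Hence device $1$ does not gain by waiting.

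A success of device $k>1$ advances the younger devices and leaves the older ones in place. Its worth to device $k$ is
$$W_{kk}\sum_{i\le k}g(i,\ell_k)+\sum_{i>k}W_{ki}g_i\le W_{kk}\sum_{i\le k}g_i+\sum_{i>k}W_{ki}g_i.$$
By going on the air, device $k$ trades a success of device $1$, which had probability $1-\epsilon$, for its own success with probability $\epsilon$. The hypothesis and $\epsilon\le1-\epsilon$ make this unprofitable term by term. Rewards grow at most linearly in $t$, so the one-shot deviation principle completes the proof. ∎

At $\epsilon=0$, part (c) applies to every $W$. Some imperfection is therefore necessary for a collapse of all equilibria.

### 4.3 The Number of Consensus Rounds

Let $G^*$ be the least $G$ for which an efficient rest point satisfying Assumption 3 exists. Here *efficient* means throughput at least $1/2$ in the rate task, or mean age at most $K+1$ in the AoI task.

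**Corollary 1.** *Fix $\epsilon\in(0,1/e]$ and $\gamma\in(0,1)$, and let $C$ be doubly stochastic. The following hold for either task as $K\to\infty$.*

1. *If $C_{kk}\ge\nu$ for a constant $\nu>0$, then $G^*=\Omega(\log K)$. If, in addition, $C$ is symmetric with absolute spectral gap bounded below, then $G^*=\Theta(\log K)$.*
2. *On the ring with weights $1/3$, we have $(\epsilon(1-\gamma)K/24)^2\le G^*\le K^2$.*

*Proof.* Since $F(u)\le F(2)<1/2$ for $u\ge2$, Theorems 1 and 2 show that efficiency requires $\tau_-<4$. That is,
$$\min_kW_{kk}<\frac{4}{\epsilon(1-\gamma)K}. \tag{10}$$
Conversely, if $|KW_{kj}-1|\le1/4$ for all $j,k$, then Theorem 3(c) applies, because $\epsilon<3/8$.

For item 1, use $W_{kk}\ge\nu^G$ and $|W_{kj}-1/K|\le\mu^G$, where $\mu$ is the second largest eigenvalue modulus of $C$.

For item 2, a sum of $G\ge1$ independent uniform steps in $\{-1,0,1\}$ has its mode at $0$. By Chebyshev's inequality, it lies in $[-2\sqrt G,2\sqrt G]$ with probability at least $5/6$. That interval contains at most $5\sqrt G$ integers. Hence $W_{kk}\ge1/(6\sqrt G)$, and (10) gives the lower bound.

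The eigenvalues $(1+2\cos(2\pi i/K))/3$ have modulus at most $e^{-4i^2/K^2}$ for $|i|\le K/2$. At $G=K^2$, this gives $|KW_{kj}-1|\le2\sum_{i\ge1}e^{-4i^2}<1/4$. ∎

### 4.4 Memoryless Actors and a One-Round Rule

Theorem 3 proves that efficient equilibria exist, but not that learning finds them. For memoryless actors we can determine the limit of learning exactly.

**Theorem 4.** *Consider the AoI task with $0\le\epsilon\le1/e$, exact critics, and actors $\pi_k=1/(1+e^{-\theta_k})$. Let $W$ be row-stochastic with constant diagonal $\omega\in(0,1-\epsilon)$. Let $\dot\theta_k$ equal the steady-state expected actor update. Then, from every initialization, each on-air probability $p_k=(1-\epsilon)\pi_k$ converges to $\omega$. The mean age converges to $1/(\omega(1-\omega)^{K-1})$.*

*Proof.* Device $j$ succeeds with probability $x_j=\frac{p_j}{1-p_j}\prod_i(1-p_i)$, and its mean age is $1/x_j$. The value of its local reward is $-w_j\ell_j$ plus a constant, where $w_j=1/(1-\gamma+\gamma x_j)\in[1,H]$. By (1),
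$$Q_k(1)-Q_k(0)=\gamma\sum_jW_{kj}w_j\ell_j\frac{\partial x_j}{\partial\pi_k}.$$
Replace $\ell_j$ by its mean and multiply by $\pi_k(1-\pi_k)$ to obtain
$$\dot\theta_k=\gamma\,\frac{1-\pi_k}{1-p_k}\big(\omega w_k-p_k(Ww)_k\big).$$
The right side is smooth and bounded, so the solution exists for all time. Equivalently,
$$\dot p_k=\kappa(p_k)\big(\omega w_k-p_k(Ww)_k\big),$$
where $\kappa$ is continuous and positive on $(0,1-\epsilon)$.

A device with the largest $p_k$ has the largest $x_k$ and hence the smallest $w_k$. For that device, $(Ww)_k\ge w_k\ge1$. Whenever $p_{\max}>\omega$, its upper right derivative is therefore at most $-\kappa(p_{\max})(p_{\max}-\omega)$. It follows that $\limsup p_{\max}\le\omega$. The symmetric argument gives $\liminf p_{\min}\ge\omega$. ∎

By the AM–GM inequality, any memoryless policy has mean age at least $\big(\prod_kp_k(1-p_k)^{K-1}\big)^{-1/K}$. The optimum is thus $p_k=1/K$ for all $k$.

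This suggests a rule that needs one round: **each device keeps weight $1/K$ on its own reward and divides the rest evenly among its neighbors.** On any graph without isolated devices, Theorem 4 shows that this rule reaches the best memoryless policy.

On a large ring, the rule is far from consensus, since $\|W-\frac1K\mathbf 1\mathbf 1^\top\|_2\to1$. For these actors, accurate averaging is unnecessary once the self-weight is correct.

## 5 Numerical Evaluation

We evaluate the formulas above on the equal-weight ring with the values $G=3$ and $\gamma=0.9$ used in [1]. For $K\ge4$, this gives $W_{kk}=7/27$. No simulation is involved.

**1) Memoryless Actors:** The table lists the limiting mean age from Theorem 4.

| $K$ | 4 | 8 | 16 | 32 |
|---|---|---|---|---|
| Three standard rounds | 9.49 | 31.5 | 348 | $4.2\times10^4$ |
| One round, self-weight $1/K$ | 9.48 | 20.4 | 42.1 | 85.6 |

The loss is negligible at $K=4$, where $\operatorname{tr}W=28/27$. It approaches a factor of 500 at $K=32$.

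**2) Arbitrary Actors:** With $\epsilon=0.1$, we have $\tau=7K/2700$. At $K=270$, Theorem 3(a) gives an equilibrium with the optimal throughput $0.9$. At $K=2700$, Theorem 1 limits the throughput of every equilibrium to $6.3\times10^{-6}$, while Theorem 3(a) with $m=8$ attains $7.2\times10^{-7}$.

For these parameters, the general bound takes effect only at several hundred devices. It is consistent with the small-network experiments of [1].

## 6 Conclusion

Under imperfect sensing, the trace of the reward-mixing matrix limits what consensus-based RA learning can sustain. A fixed number of standard gossip rounds leads to an exponential loss at every rest point whose critics stay in the feasible range. On a ring, avoiding that loss takes quadratically many rounds.

For memoryless actors in the AoI task, correcting the self-weight is enough. When all ages are observed, as in [1], a device can also compute the network AoI reward directly and dispense with gossip. Whether the one-round rule lets history-dependent actors learn efficient schedules remains open.

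## References

[1] M. S. Oh, Z. Zhang, A. Velasquez, N. D. Bastian, and J. Liu. Foundation model-aided multi-agent reinforcement learning for wireless random access network optimization. *MobiHoc*, 2026. arXiv:2610.07550.

[2] M. S. Oh, Z. Zhang, F. Hairi, A. Velasquez, and J. Liu. Consensus-based decentralized multi-agent reinforcement learning for random access network optimization. arXiv:2508.07001, 2025.

[3] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. *ICML*, 2018.

[4] Z. Chen, Y. Zhou, R. Chen, and S. Zou. Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. *ICML*, 2022. arXiv:2109.03699.

[5] Z. Zhang, M. S. Oh, F. Hairi, Z. Luo, A. Velasquez, and J. Liu. Finite-time global optimality convergence in deep neural actor-critic methods for decentralized multi-agent reinforcement learning. *ICML*, 2025. arXiv:2505.18433.

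[6] G. Kesidis, Y. Jin, A. P. Azad, and E. Altman. Stable Nash equilibria of medium access games under symmetric, socially altruistic behavior. arXiv:1003.5324, 2010.

[7] X. Chen, X. Gong, L. Yang, and J. Zhang. Exploiting social tie structure for cooperative wireless networking: A social group utility maximization framework. arXiv:1605.00091, 2016.

[8] S. Tyagi, S. Gopal, R. Chaturvedi, and S. K. Kaul. Spectrum sharing for information freshness: A repeated games perspective. arXiv:2309.10909, 2023.

[9] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking*, 26(6), 2018.

[10] J. W. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies*, 38(1), 1971.

[11] J. Tirole. *The Theory of Industrial Organization*, Chapter 6. MIT Press, 1988.

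[12] M. M. Pai, A. Roth, and J. Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801, 2014.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[14] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
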